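# What One Controllable Player Reveals: Reward Identifiability in Entropy-Regularized Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who takes part in a game chooses its own policy, but not the policies that the other agents play against each other. We ask what it can learn about their rewards in finite discounted Markov games, where a leader commits to a stationary policy and $n$ far-sighted, entropy-regularized followers play a stationary equilibrium. For every such game, we characterize the rewards consistent with an exactly observed analytic branch of equilibria. Observing the branch is equivalent to dictating the opponents' policies over an explicit set, determined by the monomials in the action probabilities that stay constant along it. In normal-form games, a follower's payoff differences are identified if and only if no two action profiles of the other followers keep a constant probability ratio. In almost every game with known transitions, at least two states and positive discount factors, arbitrarily small variations of the leader's policy identify every follower's discount factor, and its reward up to potential shaping. The proofs use Ax's theorem on functional transcendence. Recovering all payoffs from sampled actions can require exponentially many samples in the size of the game. In contrast, with linear rewards, known dynamics and discount factors, state resets and a stable equilibrium, we learn a near-optimal commitment at a polynomial rate, after a burn-in exponential in the reward scale and the horizon.

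## 1 Introduction

A patrol agency faces several poaching groups that compete for the same ground. A platform faces sellers who react to each other as well as to its fees. In both cases the learner wants the objectives of many agents and controls only its own behavior.

Bergerault, Kone and Ramponi (2026) study inverse reinforcement learning (IRL) under this restriction, in two-player normal-form games. They show that a fixed pair of policies can leave the follower's reward strategically unidentified, and that a leader who varies its commitment can remove the ambiguity. They leave dynamic games open.

With two players, controlling one of them means controlling everything that the other responds to. With three or more, each follower also responds to policies that are set by the equilibrium. A leader with two actions can only move that equilibrium along a curve, while a follower's payoff table has exponentially many entries in $n$. Earlier results therefore intervene on every agent, restrict the rewards, or assume that the observed policies satisfy a rank condition. We ask:

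> *what does the control of a single player reveal about the rewards of all the others?*

We give an exact answer for entropy-regularized followers. Their equilibrium equations mix polynomials with exponentials. As a result, the equilibrium curve satisfies no polynomial equation beyond those forced by normalization and by constant monomials. Fitting a reward is a polynomial condition, so a reward that fits the curve also fits policies far from it.

**Contributions.**

- We determine the feasible reward set of an exactly observed branch of equilibria, in every normal-form game (Theorem 1) and every finite discounted Markov game (Theorem 2). No rank, uniqueness or genericity assumption is needed.
- When no monomial is conserved, any model that fits the branch predicts a follower's response to arbitrary stationary behavior of the other followers, even if the model's discount factor and transitions are also fitted. This holds for almost all rewards, provided that the leader can vary its policy at every state and that its influence reaches every follower through some chain of players (Theorem 3). With known, almost arbitrary transitions and an unrestricted leader, it identifies positive discount factors, and rewards up to shaping (Corollary 1).
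- We separate the statistical costs of full recovery and of strategic learning. The first can be exponential in the size of the game (Theorem 4). The second is polynomial in the number of parameters, under linearity, stability, known dynamics and state resets (Theorem 5).

**Related work.** Freihaut and Ramponi (2025) show that, without further structure, one equilibrium of a general-sum Markov game reveals only opponent-averaged rewards. Liao et al. (2025) and the econometric literature obtain identification from rank conditions. Liu and Lin (2026) study variation in dynamic games, treating the opponents' behavior as a given environment. We determine which variation the equilibrium itself supplies. Appendix A gives a longer comparison.

## 2 Preliminaries and formal setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta(\mathcal X)$ for the simplex over $\mathcal X$. Logarithms act coordinatewise. For a positive vector $\nu$ and an integer vector $q$, we put $\nu^q=\prod_k\nu_k^{q_k}$.

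The game has a finite state space $\mathcal S$, a leader (player $0$) with finite action set $\mathcal A$, and followers $i\in[n]$ with finite action sets $\mathcal B_i$, where $|\mathcal B_i|\ge2$. Let $\mathcal B=\prod_i\mathcal B_i$ and $\mathcal B_{-i}=\prod_{j\ne i}\mathcal B_j$. The transition kernel is $P(s'|s,a,b)$. Player $i$ has reward $r_i(s,a,b)$ and discount factor $\gamma_i\in[0,1)$. Normal-form games have one state and $\gamma_i=0$.

All policies are stationary. The leader commits to $\mu\in\Pi$, where $\Pi\subseteq\Delta(\mathcal A)^{\mathcal S}$ is a polytope of dimension at least one, possibly a segment. Null sets in $\Pi$ refer to Lebesgue measure on its affine hull. A follower profile $\nu=(\nu_i(b|s))_{i,s,b}$ is a vector with $N=|\mathcal S|\sum_i|\mathcal B_i|$ coordinates.

### 2.1 Responses and equilibria

Follower $i$ maximizes its discounted sum of rewards and Shannon entropies. Its behavior depends only on the ratio of reward to temperature, so we measure rewards in units of the temperature.

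Given opponents' policies $\sigma=(\mu,\nu_{-i})$, let $r_i^\sigma(s,b)$ and $P_i^\sigma(s'|s,b)$, for $b\in\mathcal B_i$, be the averaged reward and kernel. Let $\mathrm{BR}_i(\sigma)$ be the optimal policy. Define the matrices

$$
(M_i(\sigma)V)(s,b)=\gamma_i\sum_{s'}P_i^\sigma(s'|s,b)V(s')-V(s),\qquad (T_i(\nu_i)y)(s)=\sum_b\nu_i(b|s)\,y(s,b).
$$

The entries of $r_i^\sigma$, $M_i$ and $T_i$ are polynomials in $(\mu,\nu)$. The next lemma is standard (Hotz and Miller, 1993; Cao et al., 2021).

**Lemma 1.** *For all policies $\sigma$ and $\nu_i$:*

1. *$T_iM_i$ is invertible, and $\|(T_iM_i)^{-1}\|_\infty\le(1-\gamma_i)^{-1}$. Hence $M_i$ is injective and $\mathbb R^{\mathcal S\times\mathcal B_i}=\ker T_i\oplus\operatorname{Im}M_i$.*
2. *$\mathrm{BR}_i(\sigma)$ is the unique fully mixed policy whose logarithm lies in $r_i^\sigma+\operatorname{Im}M_i(\sigma)$.*
3. *The rewards $r_i$ and $r_i+g$ give the same response to $\sigma$ if and only if $g^\sigma\in\operatorname{Im}M_i(\sigma)$.*

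*Proof.* We have $T_iM_i=\gamma_iP^{\sigma,\nu_i}-I$ with $P^{\sigma,\nu_i}$ stochastic, which gives part 1. The vector $\exp(r_i^\sigma+M_iV)$ is a policy exactly when $V$ solves the soft Bellman equation, whose solution is unique. This gives parts 2 and 3. ∎

A profile $\nu$ is an *equilibrium at $\mu$* if $\nu_i=\mathrm{BR}_i(\mu,\nu_{-i})$ for all $i$. This is the Markov version of logit quantal response equilibrium (McKelvey and Palfrey, 1995). Equilibria exist by Brouwer's theorem and need not be unique.

### 2.2 What the learner observes

**Definition 1 (Branch).** A *branch* is a real-analytic map $\mu\mapsto\nu(\mu)$, defined on a nonempty connected open subset $O$ of the relative interior of $\Pi$, such that $\nu(\mu)$ is an equilibrium at $\mu$.

The set $O$ can be arbitrarily small. In every game, all equilibria at almost every $\mu$ lie on branches (Appendix B.1).

A *model* of follower $i$ is a triple $(\tilde r_i,\tilde\gamma_i,\tilde P)$. It *fits* an equilibrium if its response to $(\mu,\nu_{-i})$ is $\nu_i$. It fits a branch if it fits every equilibrium on it. When we say that a reward fits, the discount factor and the kernel are the true ones.

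## 3 On reward identifiability with uncontrolled players

Theorems 1 to 3 and Corollary 1 concern exactly observed policies. They are proved in Appendix B.

**Normal-form games.** Fix a branch and a follower $i$. Call $c,c'\in\mathcal B_{-i}$ *tied* if $\nu_{-i}(c)/\nu_{-i}(c')$ is constant along the branch. This splits $\mathcal B_{-i}$ into $m_i$ classes. Within a class $\mathcal C$, the conditional probabilities $\nu_{-i}(c\,|\,\mathcal C)$ never change, so only an average of the payoffs over $\mathcal C$ can be learned. There is no other obstruction.

**Theorem 1.** *Consider any normal-form game with $\Pi=\Delta(\mathcal A)$, and any branch. The reward $r_i+g$ fits the branch if and only if, for every $a\in\mathcal A$ and every class $\mathcal C$,*

$$
\sum_{c\in\mathcal C}\nu_{-i}(c\,|\,\mathcal C)\,g(a,b,c)\quad\text{does not depend on }b\in\mathcal B_i .
$$

*In particular, $r_i$ is identified up to a function of $(a,c)$ if and only if no two distinct profiles are tied. At least $|\mathcal A|m_i$ equilibria of the branch are needed to impose these constraints, and almost every choice of $|\mathcal A|m_i$ policies in $O$ suffices.*

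**Remark 1.** The regularizer matters. Let $n=|\mathcal A|=2$ and $t=\mu(1)$. Under quadratic regularization, follower 2 can play $(\frac13-\frac t6,\frac13,\frac13+\frac t6)$. No ratio is constant, yet adding $(1,-2,1)$ to the payoffs of one action of follower 1 changes nothing.

**Markov games.** In dynamic games, conserved quantities can involve several states and higher powers.

**Definition 2 (Hull).** The *conserved monomials* of a branch are indexed by

$$
\Lambda=\{q\in\mathbb Z^N:\ \nu(\mu)^q\text{ equals a constant }c_q\text{ on }O\}.
$$

Consider the fully mixed profiles $\nu'$ with $(\nu')^q=c_q$ for all $q\in\Lambda$. The *hull* $\mathcal H$ is the connected component of this set that contains $\nu(O)$. The branch is *free* if $\Lambda=\{0\}$. The hull of a free branch consists of all fully mixed profiles.

The hull is defined by observed behavior alone. Our main result says that observing the branch is as informative as dictating the opponents' policies anywhere in the hull.

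**Theorem 2 (Main result).** *Consider any Markov game as in Section 2, and any branch.*

1. *A polynomial in $(\mu,\nu)$ vanishes along the branch if and only if it vanishes on $\Pi\times\mathcal H$.*
2. *A reward $\tilde r_i$ fits the branch if and only if it gives the true response to $(\mu,\nu'_{-i})$ for all $\mu\in\Pi$ and $\nu'\in\mathcal H$.*
3. *If the branch is free, every model $(\tilde r_i,\tilde\gamma_i,\tilde P)$ that fits it gives the true response to $(\mu,\nu'_{-i})$ for all $\mu\in\Pi$ and all stationary $\nu'_{-i}$.*

Models fitted to a free branch therefore have the true set of equilibria at every $\mu\in\Pi$, including equilibria that were never played.

To pass from responses to rewards, say that follower $i$ *steers* if, for every deterministic $\sigma$ and every state $s_0$, the rows $(s,b)$ of $M_i(\sigma)$ with $s\ne s_0$ have rank $|\mathcal S|$.

**Corollary 1.** *Let $\Pi=\Delta(\mathcal A)^{\mathcal S}$, let the branch be free, and suppose that follower $i$ steers. Then $(\tilde r_i,\tilde\gamma_i,P)$ fits the branch if and only if $\tilde\gamma_i=\gamma_i$ and, for some $\Phi:\mathcal S\to\mathbb R$,*

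$$
\tilde r_i(s,a,b)=r_i(s,a,b)+\gamma_i\sum_{s'}P(s'|s,a,b)\Phi(s')-\Phi(s).
$$

*If $|\mathcal S|\ge2$ and $\gamma_i>0$, follower $i$ steers for almost every kernel $P$.*

The remaining ambiguity is potential shaping (Ng et al., 1999), which control of all the opponents would not remove either.

**Almost every game.** Let $G$ be a directed graph on $\{0,\dots,n\}$. Let $\mathcal R_G$ be the vector space of follower rewards in which $r_i$ depends only on the state, the action of $i$, and the actions of the in-neighbors of $i$. The complete graph gives all games.

**Theorem 3.** *Fix any kernel and any discount factors. Suppose that every follower is reachable from the leader in $G$, and that $\Pi$ contains two policies that differ at every state. Then, for almost every $r\in\mathcal R_G$:*

1. *Every branch is free.*
2. *Let $k=|\mathcal S||\mathcal A||\mathcal B|$. For almost every $(\mu_1,\dots,\mu_k)\in\Pi^k$ and every choice of one equilibrium at each $\mu_j$, any reward $\tilde r_i$ that fits these $k$ equilibria gives the true response to all $(\mu,\nu'_{-i})$ with $\mu\in\Pi$.*

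The learner does not need to know $G$, and the followers may select equilibria adversarially. The leader may enter the reward of just one follower, and may move along just one segment.

> **Proof roadmap for Theorem 2.** Restrict the branch to a line $\mu_0+tv$, and let $x=\log\nu$. Then $x$ moves in a translate of $\mathcal L=\Lambda^\perp$, a space of dimension $\ell$.
>
> (i) *Transcendence.* By Ax's theorem, $(x,\nu)$ contains at least $\ell+1$ algebraically independent functions of $t$.
>
> (ii) *Bellman splitting.* Normalization leaves at most $\dim(\mathcal L\cap\ker T)$ independent functions in $\nu$. Given $t$ and $\nu$, the Bellman equation leaves at most $\dim(\mathcal L\cap\operatorname{Im}M)$ more in $x$. By Lemma 1, these dimensions sum to at most $\ell$.
>
> (iii) *Equality.* All these bounds must be tight. So $t$ is algebraically independent of $\nu$, and the Zariski closure of the curve is large enough to contain the hull.

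**The cost of full recovery.** The extrapolation in these theorems can be badly conditioned.

**Theorem 4.** *Take any normal-form game with $n\ge2$ and $\|r_j\|_\infty\le\frac1{8n}$ for all followers. Let $p\ge1$ satisfy $\binom{p+|\mathcal A|-2}{|\mathcal A|-1}<|\mathcal B_{-1}|$. There is a second game, with follower payoffs bounded by $\frac1{4n}$, with the following property. Any adaptive learner that sees at most $2^p$ joint actions misestimates some difference $r_1(a,b,c)-r_1(a,b',c)$ by at least $\frac1{16n}$, with probability at least $3/8$, in one of the two games.*

For $|\mathcal A|=2$ we can take $p=|\mathcal B_{-1}|-1$. The proof is in Appendix C. The next section shows that a leader who only wants a good commitment can avoid this cost.

## 4 Active Stackelberg IRL with several followers

In each interaction, the leader commits to some $\mu\in\Pi$, picks a state, and observes one joint action drawn from the equilibrium at that state. Write

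$$
\|\nu-\nu'\|=\max_{i,s}\|\nu_i(\cdot|s)-\nu_i'(\cdot|s)\|_1,\qquad B=\max_i|\mathcal B_i|,\qquad \gamma=\max_{0\le i\le n}\gamma_i,\qquad H=\frac1{1-\gamma}.
$$

**Assumption 1 (Linear rewards).** The kernel and the discount factors are known. For $i\in[n]$, $r_i=\langle\phi_i,\omega\rangle$ with known features satisfying $\|\phi_i(s,a,b)\|_2\le1$. The parameter lies in a known set $\Omega\subset\mathbb R^d$, whose elements have norm at most $\Gamma$ and give rewards in $[-R,R]$.

Let $\mathrm{BR}^{\tilde\omega}(\mu,\nu)$ be the profile of all followers' responses under $\tilde\omega$.

**Assumption 2 (Stability).** For a known $L\ge1$, every $\tilde\omega\in\Omega$ and $\mu\in\Pi$ have an equilibrium $\nu_\mu^*(\tilde\omega)$ such that $\|\nu-\nu_\mu^*(\tilde\omega)\|\le L\|\nu-\mathrm{BR}^{\tilde\omega}(\mu,\nu)\|$ for all profiles $\nu$.

This makes the equilibrium unique. Put

$$
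C_0=2(n-1)H^2(R+\gamma\log B),\qquad C=1+C_0 .
$$

If $C_0<1$, the response map is a contraction (Lemma 4), and Assumption 2 holds with $L=1/(1-C_0)$. In particular, it always holds for a single follower.

Let $J_\omega(\mu)$ be the leader's discounted return against $\nu_\mu^*(\omega)$, from a fixed initial distribution. As in Bergerault et al. (2026), performance is measured by $\mathrm{SubOpt}_\omega(\hat\mu)=\max_{\mu\in\Pi}J_\omega(\mu)-J_\omega(\hat\mu)$.

The algorithm probes wherever the remaining parameters disagree about the equilibrium.

**Algorithm 1.** *Input:* $\epsilon,\delta\in(0,1)$.

1. Let $m$ be the least positive integer with $m>d\log_2\big(1+(48mH^3\Gamma L/\epsilon)^2\big)$. Set $\Omega_0=\Omega$ and
$$
\alpha=\frac{\epsilon}{26L\sqrt m},\qquad\zeta=\frac1{48H^3\sqrt m},\qquad n_0=\Big\lceil12C^2B\Big(\frac1{\alpha^2}+\frac{e^{2RH}}{\zeta^2}\Big)\log\frac{8mN}\delta\Big\rceil .
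$$
2. For $k=1,\dots,2m$:
   - Find $\mu_k\in\Pi$ and $\omega',\omega''\in\Omega_{k-1}$ with $\|\nu^*_{\mu_k}(\omega')-\nu^*_{\mu_k}(\omega'')\|>\epsilon$. If there are none, stop.
   - Commit to $\mu_k$, observe $n_0$ joint actions at each state, and form the empirical profile $\hat\nu^k$.
   - Let $\Omega_k$ consist of those $\tilde\omega\in\Omega_{k-1}$ for which $\tilde\nu=\mathrm{BR}^{\tilde\omega}(\mu_k,\hat\nu^k)$ satisfies $\|\tilde\nu-\hat\nu^k\|\le\alpha$ and $\|\log\tilde\nu-\log\hat\nu^k\|_\infty\le\zeta$.
3. Output any $\hat\omega$ in the last nonempty set $\Omega_k$.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 1 uses*

$$
K=\tilde O\Big(|\mathcal S|\,B\,C^2d^2\Big(\frac{L^2}{\epsilon^2}+H^6e^{2RH}\Big)\Big)
$$

*interactions, where $\tilde O$ hides logarithms of the parameters, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, we have $\|\nu_\mu^*(\hat\omega)-\nu_\mu^*(\omega)\|\le\epsilon$ for all $\mu\in\Pi$. On this event, for every leader reward $r_0$ and every $\hat\mu$ that is optimal under $\hat\omega$,*

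$$
\mathrm{SubOpt}_\omega(\hat\mu)\le2nH^2\|r_0\|_\infty\,\epsilon .
$$

The proof is in Appendix D.

**Remark 2.** Normal-form games with payoffs bounded by $\frac1{4n}$ satisfy both assumptions, with $d=n|\mathcal A||\mathcal B|$ and $L=2$. If all action sets are binary, a good commitment therefore costs $\mathrm{poly}(d)/\epsilon^2$ samples up to logarithms, while Theorem 4 requires $2^{\Omega(d/n)}$ samples to recover the payoffs.

For one follower in normal form, Theorem 5 gives $\tilde O(Bd^2(\epsilon^{-2}+e^{2R}))$. This has the same dependence on $d$ and $\epsilon$ as the bound of Bergerault et al. (2026), with an extra factor $B$ in the leading term. We make no claim of computational efficiency.

## 5 Conclusion

We characterized what one controllable player reveals about entropy-regularized followers, in every finite discounted Markov game. Conserved monomials are the only reason that an exactly observed branch can be less informative than control of all the other followers, and almost every game has none. Full recovery can still be exponentially expensive in games where a good commitment is cheap to learn.

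**Future directions.** The identification results use the exact logit form and do not address misspecification. It also remains open to remove state resets and known dynamics from Theorem 5, and to find a matching upper bound for Theorem 4.

# Appendix

## A Previous work

**Reward identifiability.** Cao et al. (2021) and Rolland et al. (2022) identify a single agent's reward from sufficiently different environments, and Villin et al. (2026) choose such environments actively. Liu and Lin (2026) compare one player's behavior across transition regimes and opponent policies. The step from responses to rewards in Corollary 1 is linear algebra of this kind. The new step is Theorem 2, which shows that a branch of equilibria stands in for the required environments.

**Econometrics of games.** Identification usually combines exclusion restrictions with rank conditions on equilibrium choice probabilities (Pesendorfer and Schmidt-Dengler, 2008; Bajari et al., 2010; Aguirregabiria and Mira, 2019). In our setting, Theorem 1 reduces the rank condition to pairwise non-proportionality. That nonlinearity can identify interaction effects is known (Brock and Durlauf, 2007). Abbring and Daljord (2020) study the discount factor of a single agent under exclusion restrictions.

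**Active learning in games.** Zhang et al. (2025) learn a normal-form game in polynomially many rounds, using payments and signals to every agent. Theorem 4 shows that the control of one player cannot match this in our model. Chen et al. (2023) learn a commitment against one far-sighted follower, from trajectories and with unknown transitions. Theorem 5 uses a stronger sampling model and allows interacting followers.

**Techniques.** Counting dimensions against Ax's theorem is standard for exponential equations (Zilber, 2002). We combine it with the splitting of Lemma 1. The potential argument in Appendix D is the linear eluder argument of Russo and Van Roy (2013). Lemma 5 plays the role of the reward transfer lemma of Bergerault et al. (2026).

## B Proofs of the identifiability results

### B.1 Useful results

**Ax's theorem** (Ax, 1971, Theorem 3). *Let $y_1,\dots,y_\ell$, with $\ell\ge1$, be real-analytic functions on an interval, such that no nontrivial rational linear combination of them is constant. Then $\mathbb R(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb R$.*

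**Derivations** (Lang, 2002, Chapter VIII, §5). *Let $F\subseteq F'\subseteq\mathbb F$ be fields of characteristic zero, with $F'$ finitely generated over $F$. The derivations $F'\to\mathbb F$ that vanish on $F$ form an $\mathbb F$-vector space of dimension $\operatorname{trdeg}(F'/F)$.*

**Existence of branches.** The set of pairs $(\mu,\nu)$ with $\nu$ an equilibrium at $\mu$ is bounded and definable in $\mathbb R_{\mathrm{an},\exp}$. It is therefore a finite union of analytic cells (van den Dries and Miller, 1994), where we order affine coordinates of $\Pi$ first. Outside a null set of $\mu$, only cells lying over open cells of $\Pi$ occur.

Such a cell has an analytic section through each of its points. It is built one coordinate at a time, using either the function whose graph defines the cell or a fixed convex combination of its two bounding functions. These sections are branches.

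**Lemma 2 (Generic lines).** *Fix a branch and $\mu_0\in O$. For a dense set of directions $v$ parallel to $\Pi$, the monomials conserved by $t\mapsto\nu(\mu_0+tv)$ near $t=0$ are exactly those in $\Lambda$.*

*Proof.* If $q\notin\Lambda$, the analytic function $\langle q,\log\nu\rangle$ is not constant on the connected set $O$. Its Taylor series at $\mu_0$ thus has a nonzero homogeneous term of positive degree. This term vanishes only on a null set of directions, and there are countably many $q$. ∎

We call these lines *generic*. Along such a line, $t$ ranges over a small interval $I\ni0$, and $\mathbb F$ denotes the fraction field of the real-analytic functions on $I$.

### B.2 Proof of Theorem 1

Let $p_{\mathcal C}(\mu)=\sum_{c\in\mathcal C}\nu_{-i}(c)$, and let $\bar g(a,b,\mathcal C)$ be the average in the statement. By Lemma 1, $r_i+g$ fits the equilibrium at $\mu$ if and only if

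$$
\sum_{a,\mathcal C}\mu(a)\,p_{\mathcal C}(\mu)\,\big[\bar g(a,b,\mathcal C)-\bar g(a,b',\mathcal C)\big]=0\qquad\text{for all }b,b'. \tag{1}
$$

We show that the $|\mathcal A|m_i$ functions $\mu(a)p_{\mathcal C}(\mu)$ are linearly independent on $O$. Suppose that $\sum_{\mathcal C}f_{\mathcal C}(\mu)p_{\mathcal C}(\mu)=0$ with each $f_{\mathcal C}$ linear, and restrict to a generic line.

Modulo constants, the log-odds $z_{j,b}=\log(\nu_j(b)/\nu_j(1))$ generate a finitely generated torsion-free abelian group. Choose a basis $y_1,\dots,y_\ell$ of this group, made of integer combinations of the $z_{j,b}$. Each $e^{z_{j,b}}$ is a constant times a Laurent monomial in $e^{y_1},\dots,e^{y_\ell}$. Hence the coordinates of $\nu$ lie in $\mathbb R(e^y)$.

At equilibrium, each $z_{j,b}$ is a polynomial in $(t,\nu)$. So every $y_k$ lies in $\mathbb R(t,e^y)$. By Ax's theorem, the $\ell+1$ functions $t,e^{y_1},\dots,e^{y_\ell}$ are algebraically independent. This also holds when $\ell=0$.

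Now $p_{\mathcal C}/\prod_{j\ne i}\nu_j(1)$ is a positive constant times a Laurent monomial in $e^y$. Different classes give different monomials, because the line is generic. Therefore every $f_{\mathcal C}$ vanishes on the line. Generic directions are dense, so $f_{\mathcal C}=0$.

With (1), linear independence gives the characterization. A finite set of policies imposes the same constraints exactly when its vectors $(\mu(a)p_{\mathcal C}(\mu))_{a,\mathcal C}$ span $\mathbb R^{|\mathcal A|m_i}$. This needs at least $|\mathcal A|m_i$ policies. For that many, the determinant is a nonzero analytic function on $O^{|\mathcal A|m_i}$, so it vanishes only on a null set. ∎

### B.3 Proof of Theorem 2

Stack the followers' equations, with $M$ and $T$ block diagonal. With $x=\log\nu$, the branch satisfies

$$
x=r^\sigma+MV,\qquad V=(TM)^{-1}T(x-r^\sigma). \tag{2}
$$

In particular, $V$ is analytic.

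**Lemma 3.** *Along a generic line, a polynomial in $(t,\nu)$ that vanishes on the arc $\{(t,\nu(t)):t\in I\}$ vanishes on $\mathbb R\times\mathcal H$. If the branch is free, the coordinates of $V$ are algebraically independent over $\mathbb R(t,\nu)$.*

*Proof.* Let the rows of $A_\Lambda$ be a basis of $\Lambda$. Put $\mathcal L=\ker A_\Lambda$ and $\ell=\dim\mathcal L$. If $\ell=0$, then $\nu$ is constant, $\mathcal H$ is a point, and the claim is immediate. Assume $\ell\ge1$.

*Step 1: transcendence degrees.* Working over $\mathbb F$, set

$$
\ell_1=\dim(\mathcal L\cap\ker T),\qquad\ell_2=\dim(\mathcal L\cap\operatorname{Im}M).
$$

Since $TM$ is invertible, $\ell_1+\ell_2\le\ell$.

Let $\partial:\mathbb R(\nu)\to\mathbb F$ be a derivation that vanishes on $\mathbb R$. It is determined by the vector $(\partial\nu_k/\nu_k)_k$. Applying $\partial$ to $\sum_b\nu_i(b|s)=1$ puts this vector in $\ker T$. Applying it to $\nu^q=c_q$ puts the vector in $\mathcal L$. Hence

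$$
\operatorname{trdeg}\big(\mathbb R(\nu)/\mathbb R\big)\le\ell_1 . \tag{3}
$$

Next let $\partial:\mathbb R(t,\nu,x)\to\mathbb F$ be a derivation that vanishes on $\mathbb R(t,\nu)$. It is determined by $\partial x$. It annihilates the entries of $r^\sigma$ and $M$, so (2) gives $\partial x=M\,\partial V$. Also $\partial x\in\mathcal L$, because $A_\Lambda x$ is constant. Hence

$$
\operatorname{trdeg}\big(\mathbb R(t,\nu,x)/\mathbb R(t,\nu)\big)\le\ell_2 . \tag{4}
$$

Since the line is generic, some $\ell$ coordinates of $x$ are linearly independent over $\mathbb Q$ modulo constants. Ax's theorem gives

$$
\ell+1\le\operatorname{trdeg}\big(\mathbb R(t,\nu,x)/\mathbb R\big)\le\ell_1+\operatorname{trdeg}\big(\mathbb R(t,\nu)/\mathbb R(\nu)\big)+\ell_2\le\ell+1 .
$$

So (3) and (4) are equalities, $\ell_1+\ell_2=\ell$, and $t$ is transcendental over $\mathbb R(\nu)$.

For a free branch, $\ell_2=n|\mathcal S|$ is the number of coordinates of $V$. By (2), $\mathbb R(t,\nu,x)=\mathbb R(t,\nu,V)$. Equality in (4) then proves the second claim.

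*Step 2: the Zariski closure contains the hull.* Let $Z\subseteq\mathbb C^N$ be the Zariski closure of $\nu(I)$. It is irreducible, since analytic functions on $I$ form an integral domain. By Step 1, it has dimension $\ell_1$.

If a polynomial in $(t,\nu)$ vanishes on the arc, then so does each of its coefficients in $t$, because $t$ is transcendental over $\mathbb R(\nu)$. The polynomial therefore vanishes on $\mathbb C\times Z$. It remains to prove that $\mathcal H\subseteq Z$. The set $Z\cap\mathcal H$ is nonempty and closed in the connected set $\mathcal H$, so it suffices to show that it is open in $\mathcal H$.

Take $\nu'\in Z\cap\mathcal H$. Over $\mathbb F$, the matrix $A_\Lambda M$ has rank $n|\mathcal S|-\ell_2$. Its minors of larger order vanish on the arc, and hence at $(t,\nu)=(0,\nu')$. Lemma 1 applies at the policies $(\mu_0,\nu')$. At these policies we therefore get

$$
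\dim(\mathcal L\cap\operatorname{Im}M)\ge\ell_2,\qquad\text{and so}\qquad\dim(\mathcal L\cap\ker T)\le\ell-\ell_2=\ell_1 .
$$

Consider the normalization equations together with $\nu^q=c_q$ for the rows $q$ of $A_\Lambda$. Near $\nu'$, they hold on both $Z$ and $\mathcal H$. In logarithmic coordinates, their Jacobian at $\nu'$ has kernel $\mathcal L\cap\ker T$. We can thus select $N-\ell_1$ of them with independent gradients.

Near $\nu'$, the selected equations define a connected complex manifold $Y$ of dimension $\ell_1$, which locally contains $Z$ and $\mathcal H$. The irreducible variety $Z$ has dimension $\ell_1$ at each of its points, while a proper analytic subset of $Y$ has smaller dimension. Hence $Z=Y$ near $\nu'$, and $Z\cap\mathcal H$ is open in $\mathcal H$. ∎

*Part 1.* Let $f$ vanish along the branch. By Lemma 3, $f(\mu_0+tv,\nu')=0$ for all $t\in\mathbb R$, all $\nu'\in\mathcal H$ and a dense set of $v$. By continuity, $f$ vanishes on $\Pi\times\mathcal H$. The converse holds because $\nu(O)\subseteq\mathcal H$.

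*Part 2.* By Lemma 1, $r_i+g$ gives the true response to $\sigma$ if and only if all minors of order $|\mathcal S|+1$ of $[\,M_i(\sigma)\mid g^\sigma\,]$ vanish. Apply part 1 to these minors.

*Part 3.* Let $\tilde M_i$ be the matrix of the fitted model. By Lemma 1 and (2), the minors of order $|\mathcal S|+1$ of

$$
\big[\,\tilde M_i(\sigma)\ \big|\ r_i^\sigma+M_i(\sigma)V_i-\tilde r_i^\sigma\,\big]
$$

vanish along the branch. They are polynomials in $(\mu,\nu,V_i)$. By the second claim of Lemma 3, their coefficients with respect to $V_i$ vanish along each generic line. As in part 1, these coefficients vanish on $\Pi\times\mathcal H$, and by continuity at all profiles.

The minors thus vanish for every vector $V_i$. Since $\tilde M_i(\sigma)$ is injective, $r_i^\sigma+\operatorname{Im}M_i(\sigma)$ is contained in $\tilde r_i^\sigma+\operatorname{Im}\tilde M_i(\sigma)$. Both spaces have dimension $|\mathcal S|$, so

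$$
r_i^\sigma+\operatorname{Im}M_i(\sigma)=\tilde r_i^\sigma+\operatorname{Im}\tilde M_i(\sigma)\qquad\text{for all }\sigma=(\mu,\nu'_{-i})\text{ with }\mu\in\Pi. \tag{5}
$$

By Lemma 1, the responses agree. ∎

### B.4 Proof of Corollary 1

Shaped rewards fit, by Lemma 1. Conversely, suppose that $(\tilde r_i,\tilde\gamma_i,P)$ fits. Fix a deterministic $\sigma$. By (5), $M_i(\sigma)$ and $\tilde M_i(\sigma)$ have a common image $W$.

Suppose that $\tilde\gamma_i\ne\gamma_i$. Subtracting the two matrices shows that $W$ contains $P_i^\sigma V$ for every $V$. It then contains every function $(s,b)\mapsto V(s)$. Since $\dim W=|\mathcal S|$, it contains nothing else. So the rows of $M_i(\sigma)$ do not depend on $b$, and those with $s\ne s_0$ have rank at most $|\mathcal S|-1$. This contradicts steering.

Hence $\tilde\gamma_i=\gamma_i$. For each deterministic $\sigma$, (5) gives $(\tilde r_i-r_i)^\sigma=M_i(\sigma)\Phi_\sigma$ for some $\Phi_\sigma$. If $\sigma$ and $\sigma'$ differ only at $s_0$, their equations agree on the rows with $s\ne s_0$, so steering gives $\Phi_\sigma=\Phi_{\sigma'}$. Changing one state at a time shows that $\Phi_\sigma$ does not depend on $\sigma$. This is the claimed formula.

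Finally, fix $(\sigma,s_0)$. The rank condition says that some minor, a polynomial in $P$, is nonzero. It suffices to exhibit one kernel for which it holds. Let the first action of follower $i$ keep the state, and let its other actions lead to $s_0$. A vector $V$ annihilated by the rows with $s\ne s_0$ satisfies $(\gamma_i-1)V(s)=0$ and $\gamma_iV(s_0)=V(s)$ for all $s\neq s_0$. Hence $V=0$. ∎

### B.5 Proof of Theorem 3

Let $v$ be the difference of two policies in $\Pi$ that differ at every state. Fix $\mu$ in the relative interior of $\Pi$. Equilibria at $\mu$ correspond to the solutions $(x,V)$ of

$$
x_i=r_i^\sigma+M_i(\sigma)V_i,\qquad\sum_be^{x_i(s,b)}=1,\qquad\text{where }\nu=e^x .
$$

Let $J$ be the Jacobian of this system in $(x,V)$. When $J$ is invertible, let $\dot x$ be the derivative of the implicit solution in the direction $v$. Call the equilibrium *good* if $J$ is invertible and $\langle q,\dot x\rangle\ne0$ for all $q\in\mathbb Z^N\setminus\{0\}$.

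*Step 1: for almost every $r$, all equilibria at $\mu$ are good.* Write $r_i=o_i(s,b_i)+\theta_i$, where $\theta_i$ vanishes when all other players use their first action. Given a fully mixed $\nu$ and any $V$ and $\theta$, the equations hold for exactly one $o$, namely

$$
o_i=\log\nu_i-\theta_i^\sigma-M_i(\sigma)V_i .
$$

So the pairs of a reward and an equilibrium are parametrized by the triples $(\nu,V,\theta)$. These form a convex open set $\mathcal Z$ of the same dimension as $\mathcal R_G$, and the map $\mathcal Z\to\mathcal R_G$ is analytic. Such a map sends null sets to null sets.

By Cramer's rule, $F_q=(\det J)^2\langle q,\dot x\rangle$ extends to an analytic function on $\mathcal Z$ that vanishes where $\det J=0$. It suffices to show, for each $q\ne0$, that $F_q$ is not identically zero.

Pick a nonzero block $q_i(s,\cdot)$, and choose $\nu$ with $\nu_i(\cdot|s)$ not proportional to it. Then $q$ is not orthogonal to $\ker T$. Choose $u\in\ker T$ with $\langle q,u\rangle\ne0$ and with every block $u_j(s,\cdot)$ nonzero.

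Set $w_0=v$, and $w_j(s,b)=\nu_j(b|s)u_j(s,b)$ for $j\ge1$. Every block $w_j(s,\cdot)$ is nonzero and sums to zero. So there is a vector $h_j(s,\cdot)$, vanishing at the first action, with $\langle h_j(s,\cdot),w_j(s,\cdot)\rangle=1$.

Take a spanning tree of $G$ directed away from the leader, with parent map $\pi$. Writing $b_0=a$, put

$$
V=0,\qquad\theta_i=u_i(s,b_i)\,h_{\pi(i)}(s,b_{\pi(i)}) .
$$

At this point, the linearized equations are $T_i\dot x_i=0$ and

$$
\dot x_i(s,b)=u_i(s,b)\,\big\langle h_{\pi(i)}(s,\cdot),\dot\nu_{\pi(i)}(\cdot|s)\big\rangle+(M_i\dot V_i)(s,b),
$$

where $\dot\nu_0=\dot\mu$, and $\dot\nu_j=\nu_j\dot x_j$ coordinatewise. The first term on the right lies in $\ker T_i$, so $\dot V_i=0$ by Lemma 1.

Now solve down the tree. If $\dot\mu=0$, then $\dot x=0$, so $J$ is invertible. If $\dot\mu=v$, then $\dot x=u$. Hence $F_q\ne0$ at this point.

*Step 2: part 1.* The set of pairs $(r,\mu)$ that admit an equilibrium that is not good is $\sigma$-compact, and hence measurable. By Fubini's theorem, for almost every $r$, all equilibria at almost every $\mu$ are good. Fix such an $r$. Every branch passes through a good equilibrium, and is therefore free.

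*Step 3: part 2.* By the implicit function theorem and the Lindelöf property, countably many branches cover all good equilibria. Let $\mathcal N$ be the space of those $g$ with $g^\sigma\in\operatorname{Im}M_i(\sigma)$ for all $\sigma=(\mu,\nu'_{-i})$ with $\mu\in\Pi$.

If $g\notin\mathcal N$, then $r_i+g$ fits no branch, by Theorem 2. On each branch, it therefore fits only on the zero set of a nonzero analytic function. So, for almost every $\mu$, it fits no equilibrium at $\mu$.

Suppose that $\mu_1,\dots,\mu_j$ have only good equilibria. There are countably many ways to select one at each policy. Each selection leaves a subspace of fitting differences $g$, which contains $\mathcal N$. By the previous paragraph, for almost every $\mu_{j+1}$, each of these subspaces other than $\mathcal N$ loses a dimension, whichever equilibrium is played at $\mu_{j+1}$.

The initial dimension is $k$, so $k$ steps suffice. The set of failing tuples is again $\sigma$-compact, and Fubini's theorem shows that it is null. ∎

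## C Hardness of recovering all payoffs

**Lemma 4 (Regularity of responses).** *If the followers' rewards lie in $[-R,R]$, every response probability is at least $e^{-2RH}/B$, and*

$$
\|\mathrm{BR}(\mu,\nu)-\mathrm{BR}(\mu,\nu')\|\le\|\log\mathrm{BR}(\mu,\nu)-\log\mathrm{BR}(\mu,\nu')\|_\infty\le C_0\|\nu-\nu'\| .
$$

*The first inequality holds for any two fully mixed profiles.*

*Proof.* The first inequality follows from $|p-p'|\le\frac{p+p'}2|\log p-\log p'|$.

Let $Q=r_i^\sigma+\gamma_iP_i^\sigma V$, with $V(s)=\log\sum_be^{Q(s,b)}$. The range of $V$ is at most that of $Q$, so the range of $Q$ is at most $2RH$. This gives the lower bound on probabilities.

Next, $\|V\|_\infty\le H(R+\log B)$, so $|r_i+\gamma_iPV|\le H(R+\gamma\log B)$. At each state, the law of the opponents' actions changes by at most $(n-1)\|\nu-\nu'\|$ in $\ell_1$. Hence

$$
\|Q-Q'\|_\infty\le(n-1)H(R+\gamma\log B)\|\nu-\nu'\|+\gamma\|Q-Q'\|_\infty .
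$$

The log-policies differ by at most $2\|Q-Q'\|_\infty$, which gives the second inequality. ∎

**Proof of Theorem 4.** Let $\rho=\frac1{8n}$. By Lemma 4, the response map is a $\frac12$-contraction whenever the payoffs are bounded by $2\rho$. So the equilibrium $\nu(\mu)$ is unique, and it is analytic by the implicit function theorem.

*Holomorphic extension.* Let $\mu_0$ be uniform and fix $\mu\in\Delta(\mathcal A)$. For complex $w$ with $|w|<2$, put $\mu_w=\mu_0+w(\mu-\mu_0)$, so that $\|\mu_w\|_1\le5$.

If complex logits $z$ satisfy $\|z\|_\infty\le n^{-1/2}$, then $|\sum_be^{z_b}|\ge\cos(n^{-1/2})\sum_b|e^{z_b}|$. A tensor product of $n-1$ such softmax vectors thus has $\ell_1$ norm at most $(1-\frac1{2n})^{-(n-1)}\le2$. Expected payoffs against it and $\mu_w$ have modulus at most $10\rho\le n^{-1/2}$.

So the best-response iterates, started from uniform play, are holomorphic in $w$ and uniformly bounded. They converge for $w\in[0,1]$. By Vitali's theorem, $w\mapsto\nu_{-1}(\mu_w)\in\mathbb C^{\mathcal B_{-1}}$ extends holomorphically to $|w|<2$, with $\ell_1$ norm at most $2$.

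*A nearly invisible direction.* The Taylor series of $\nu_{-1}$ at $\mu_0$ has $\binom{p+|\mathcal A|-2}{|\mathcal A|-1}$ vector coefficients of degree below $p$. Choose $h\in\mathbb R^{\mathcal B_{-1}}$ orthogonal to all of them, with $\|h\|_\infty=1$. Then $\langle h,\nu_{-1}(\mu_w)\rangle$ vanishes to order $p$ at $w=0$. By the Schwarz lemma,

$$
|\langle h,\nu_{-1}(\mu)\rangle|\le2^{1-p}\qquad\text{for every }\mu\in\Delta(\mathcal A).
$$

*Indistinguishability.* Set $\tilde r_1(a,b,c)=r_1(a,b,c)+\rho\,h(c)\mathbf 1\{b=1\}$, and keep the other rewards. Some payoff difference changes by $\rho$.

In the new game, $\nu(\mu)$ is within $\rho2^{1-p}$ of its own response. By contraction, it is within $\rho2^{2-p}$ of the new equilibrium. The laws of one joint action thus differ by at most $\frac n2\rho2^{2-p}=2^{-p-2}$ in total variation.

By coupling, the transcripts of $2^p$ adaptive rounds differ by at most $\frac14$. No estimate has error below $\rho/2$ in both games. So the two failure probabilities sum to at least $\frac34$. ∎

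## D Analysis of the algorithm

### D.1 Reward transfer lemma

Fix $(\mu,\nu)$ and let $\bar\nu=\mathrm{BR}^\omega(\mu,\nu)$. Take $M$ at $(\mu,\nu)$ and $T$ at $\bar\nu$. Let $\mathsf P=I-M(TM)^{-1}T$ be the projection onto $\ker T$ along $\operatorname{Im}M$. Let $X=\mathsf P\phi^\sigma\in\mathbb R^{N\times d}$, where $\phi^\sigma$ stacks the averaged features.

We have $\|M(TM)^{-1}\|_\infty\le2H$ and $\|\mathsf P\|_\infty\le3H$, so the rows of $X$ have Euclidean norm at most $3H$. Put $|y|_{\bar\nu}=\max_{i,s}\sum_b\bar\nu_i(b|s)|y_i(s,b)|$.

**Lemma 5.** *Let $\tilde\nu=\mathrm{BR}^{\tilde\omega}(\mu,\nu)$, $u=\log\tilde\nu-\log\bar\nu$ and $y=X(\tilde\omega-\omega)$.*

1. *$\|y\|_\infty\le3H\|u\|_\infty$ and $\|u\|_\infty\le2H\|y\|_\infty$.*
2. *If $\|u\|_\infty\le\frac1{4H}$, then $\frac13\|\tilde\nu-\bar\nu\|\le|y|_{\bar\nu}\le2\|\tilde\nu-\bar\nu\|$.*

*Proof.* By Lemma 1, the vectors $u$, $\phi^\sigma(\tilde\omega-\omega)$ and $y$ are congruent modulo $\operatorname{Im}M$. Hence $y=\mathsf Pu$, which gives the first bound.

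It also follows that $\tilde\nu$ is the response to the averaged reward $r^\sigma+y$. Adding $y$ changes the soft $Q$-function by at most $H\|y\|_\infty$, which gives the second bound.

For part 2, we have $Te^u=\mathbf 1$, so $Tu=-T(e^u-1-u)$. Since $0\le e^u-1-u\le u^2$,

$$
\|u-y\|_\infty\le2H\|Tu\|_\infty\le2H\|u\|_\infty|u|_{\bar\nu}\le\tfrac12|u|_{\bar\nu} .
$$

So $|y|_{\bar\nu}$ lies between $\frac12|u|_{\bar\nu}$ and $\frac32|u|_{\bar\nu}$. Finally, $\|\tilde\nu-\bar\nu\|=|e^u-1|_{\bar\nu}$ lies between $\frac34|u|_{\bar\nu}$ and $\frac43|u|_{\bar\nu}$. ∎

### D.2 Proof of Theorem 5

*The true parameter survives.* Let $\nu^k=\nu^*_{\mu_k}(\omega)$ and $\lambda=\log(8mN/\delta)$. Condition on the history before phase $k$.

By McDiarmid's inequality, each empirical distribution has $\ell_1$ error at most $\sqrt{B/n_0}+\sqrt{2\lambda/n_0}\le\alpha/C$, except with probability $e^{-\lambda}$. By the multiplicative Chernoff bound and Lemma 4, each coordinate has relative error at most $\zeta/(2C)$, except with probability $2e^{-\lambda}$. So, with probability at least $1-\delta$, every phase satisfies

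$$
\|\hat\nu^k-\nu^k\|\le\alpha/C,\qquad\|\log\hat\nu^k-\log\nu^k\|_\infty\le\zeta/C .
$$

We work on this event. Let $\bar\nu^k=\mathrm{BR}^\omega(\mu_k,\hat\nu^k)$. Since $\nu^k$ is an equilibrium, Lemma 4 shows that $\bar\nu^k$ is within $C_0\min(\alpha,\zeta)/C$ of $\nu^k$ in both distances. Hence $\omega\in\Omega_k$ for all $k$.

*Each phase finds a new direction.* In phase $k$, one of $\omega',\omega''$ has its equilibrium farther than $\epsilon/2$ from $\hat\nu^k$. Call it $\omega_k$, and put $v_k=\omega_k-\omega$. By Assumption 2,

$$
\|\mathrm{BR}^{\omega_k}(\mu_k,\hat\nu^k)-\bar\nu^k\|>\frac\epsilon{2L}-\alpha\ge12\alpha\sqrt m . \tag{6}
$$

Let $X_j$ be the matrix of Lemma 5 at $(\mu_j,\hat\nu^j)$. For $j<k$, both $\omega_k$ and $\omega$ lie in $\Omega_j$. Their responses in phase $j$ thus differ by at most $2\alpha$, and by at most $2\zeta\le\frac1{4H}$ in logarithm. Lemma 5 gives

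$$
\|X_jv_k\|_\infty\le6H\zeta,\qquad|X_jv_k|_{\bar\nu^j}\le4\alpha\qquad(j<k). \tag{7}
$$

Now apply Lemma 5 in phase $k$ itself, with $\tilde\omega=\omega_k$. There are two cases.

- *Type I:* $\|u\|_\infty>\frac1{4H}$. Then $\|X_kv_k\|_\infty>\frac1{8H^2}=6H\zeta\sqrt m$.
- *Type II:* $\|u\|_\infty\le\frac1{4H}$. Then (6) gives $|X_kv_k|_{\bar\nu^k}>4\alpha\sqrt m$.

*There are few phases.* Suppose that $m$ phases have the same type, and renumber them $1,\dots,m$. Let $\xi=6H\zeta$ for type I and $\xi=4\alpha$ for type II.

The relevant seminorm is a maximum of linear forms $\langle\psi,\cdot\rangle$, where $\psi$ is a signed convex combination of rows of $X_k$. Choose $\psi_k$ that attains the maximum at $v_k$. By (7),

$$
\|\psi_k\|_2\le3H,\qquad\langle\psi_k,v_k\rangle\ge\xi\sqrt m,\qquad|\langle\psi_j,v_k\rangle|\le\xi\quad(j<k).
$$

Put $\Sigma_k=\frac{\xi^2}{4\Gamma^2}I+\sum_{j<k}\psi_j\psi_j^\top$. Then $v_k^\top\Sigma_kv_k\le m\xi^2$, and the Cauchy–Schwarz inequality gives $\psi_k^\top\Sigma_k^{-1}\psi_k\ge1$. Hence $\det\Sigma_{k+1}\ge2\det\Sigma_k$.

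For both types, $\xi^{-2}\le64mH^4L^2/\epsilon^2$. Therefore

$$
2^m\le\Big(1+\frac{36mH^2\Gamma^2}{\xi^2}\Big)^d\le\big(1+(48mH^3\Gamma L/\epsilon)^2\big)^d,
$$

which contradicts the choice of $m$. So the stopping rule is triggered after at most $2m-2$ phases.

*Conclusion.* Both $\omega$ and $\hat\omega$ belong to the final set, so their equilibria differ by at most $\epsilon$ at every $\mu\in\Pi$. The algorithm uses at most $2m|\mathcal S|n_0$ interactions, with $m=O(d\log(2+dH\Gamma L/\epsilon))$. This gives the stated bound on $K$.

At each state, the two laws of the joint action differ by at most $n\epsilon$ in $\ell_1$. The leader's $Q$-function is bounded by $H\|r_0\|_\infty$. The performance difference identity gives $|J_\omega(\mu)-J_{\hat\omega}(\mu)|\le nH^2\|r_0\|_\infty\epsilon$ for every $\mu\in\Pi$. Applying this at $\hat\mu$ and at a true optimum proves the sub-optimality bound. ∎
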